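# Mean activity sets the stochastic epidemic threshold on networks of large blocks when hidden variation is independent and moderate

Claude

*Autonomous unpublished manuscript*

## Abstract

In activity-dependent models of neurodegeneration, each neuron transmits pathology at a rate set by its own activity, while imaging reports only averages. In a very large network, rare hyperactive groups of neurons can control the leading eigenvalue. We ask whether they also control the underlying stochastic susceptible–infected–susceptible process. We consider any number of blocks of $M$ neurons, joined by an arbitrary weighted network, with independent static activities. Suppose that the Perron vectors of the mean-activity network have comparable entries and that the range of activities obeys an explicit bound. We prove that as $M\to\infty$, uniformly in the number of blocks, mean activity alone determines the epidemic threshold and the expected spatial distribution of pathology below it. The spectral threshold of the fully resolved network can meanwhile be wrong by a fixed factor. Some bound on the variation is necessary: on a symmetric regular network, strong independent variation lowers the stochastic threshold by a factor that persists as $M\to\infty$. On any network with equal mean inputs, independent variation can lower the threshold from its mean-activity value by at most a factor $e$.

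## 1 Introduction

Neuronal firing promotes the transfer of tau between connected cells [2]. Alexandersen et al. [1] incorporated this effect into susceptible–infected–susceptible (SIS) dynamics by multiplying the outgoing transmission of neuron $j$ by $1+\delta a_j$, where $a_j$ is its activity. Their mean-field analysis gives the threshold $\zeta/\rho(WA)$. Here $W$ is the structural network, $A$ is the diagonal matrix of multipliers, and $\zeta$ is the clearance rate. Imaging cannot resolve $A$, so they asked how much the hidden variation matters. They answered perturbatively, by expanding the leading eigenvalue and eigenvector.

For the stochastic process, this question has a nonperturbative side. The spectral condition guarantees extinction [3], but it can fail because of one small hyperactive pocket [4]. Such a pocket holds pathology for a time exponential in its size, and it is also exponentially rare. Whether pockets sustain brain-wide disease depends on which exponential wins, and on how pockets reinfect one another. This competition underlies the Griffiths phases studied numerically on networks, including models of the brain [5, 6].

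Rigorous results concern particular geometries. On lattices, there are criteria for survival and extinction in random environments that do not locate the threshold [7, 8]. With random vertex weights, the threshold is known on the complete graph [9] and asymptotically on high-dimensional oriented lattices [10]. The closest work is that of Nam, Nguyen and Sly [12], building on [11]. They showed that rare hubs do not change the first-order threshold of random trees and locally tree-like random graphs with concentrated large degrees. Their proof uses recursions on trees. For graphs built from random communities, Komjáthy, Seiler and Valesin [13] relate the existence of a subcritical phase to the tail of the community size.

We resolve the competition for moderate independent variation on block networks of arbitrary geometry. The network between blocks may be directed, spatial, modular or expanding. It needs no spectral gap, and the number of blocks is unrestricted. The permitted variation depends on how uneven the Perron vectors of the mean network are. Under this restriction, mean activity gives the correct threshold and subcritical spatial burden in the limit of large blocks. We then show that strong variation can overturn this conclusion, and we bound by how much.

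The proof has two main ingredients. First, any set of hyperactive blocks can be cleared at a probabilistic cost that is additive over blocks and quadratic in their excess activity, however they are wired. Second, a reversible comparison process charges this cost only once per block, however often the block is reinfected.

## 2 Results

Sec. 2.1 defines the model, and Sec. 2.2 states the main theorem. Sec. 2.3 compares it with the spectral prediction. Secs. 2.4 and 2.5 treat strong variation. Proofs are given in the Methods.

### 2.1 A block network with hidden activity

There are $B$ blocks of $M$ neurons, and $N=BM$. A block represents a local assembly, and an imaging region may contain many blocks. Let $Q$ be a nonnegative $B\times B$ matrix. For distinct neurons $i\in b$ and $j\in c$, set $W_{ij}=Q_{bc}/M$.

An infected neuron $j$ infects $i$ at rate $\beta W_{ij}\xi_j$, where $\xi_j=1+\delta a_j$. It clears at rate $\zeta=1$. This is the continuous-time version of the process in [1], with fast firing replaced by its time average and no feedback from pathology to activity.

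For $j\in c$ we write
$$
\xi_j=m_c\,\omega_j,\qquad \mathbb E\,\omega_j=1,\qquad 0<\omega_-\le\omega_j\le\omega_+ .
$$
The means $m_c>0$ are the measured quantities. The hidden factors $\omega_j$ are independent and fixed in time. They need not be identically distributed.

Define the mean spreading matrix and its threshold by
$$
J=\beta Q\operatorname{diag}(m),\qquad \bar\beta=\frac1{\rho(Q\operatorname{diag}(m))}.
$$
We assume that $\bar\beta<\infty$, and that $Q\operatorname{diag}(m)$ has right and left Perron vectors $r,h$ with entries in $[1,K]$. A symmetric regular network with uniform mean activity has $K=1$.

Let $X_t^i$ be the infected set started from neuron $i$. The expected burden that this seed produces in block $c$ is
$$
G_{ci}=\mathbb E\int_0^\infty|X_t^i\cap c|\,dt .
$$
Let $\tau$ be the extinction time when all neurons start infected. Both $\mathbb E$ and $\mathbb P$ include the randomness of the activities.

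### 2.2 Moderate hidden variation preserves the threshold and the spatial burden

**Theorem 1.** *Suppose that*
$$
K\sqrt{\omega_+}\,(\omega_+-\omega_-)^2<2. \tag{1}
$$
*Fix $\eta,\epsilon,\gamma\in(0,1)$. There are $M_0$ and $\nu>0$, depending only on these numbers and on $K,\omega_\pm$, such that the following hold for all $M\ge M_0$, all $B$, and all networks and activity laws as above.*

*(a) If $\beta\le(1-\eta)\bar\beta$, then for every block $b$ and seed $i\in b$,*
$$
\sum_c\Big|G_{ci}-\big[(I-J)^{-1}\big]_{cb}\Big|\le\epsilon. \tag{2}
$$
*In particular, $\mathbb E\tau\le(K/\eta+1)N$.*

*(b) If $\beta\ge\bar\beta$, then $\sum_cG_{ci}\ge1/\epsilon$ for every seed $i$.*

*(c) If $\beta\ge(1+\eta)\bar\beta$ and $\bar\beta Q_{bc}m_c\ge\gamma/B$ for all $b,c$, then $\mathbb P(\tau\ge e^{\nu N})\ge1-e^{-\nu N}$.*

Thus $\bar\beta$ separates a bounded burden from one that diverges with block size. If the network has any fixed diffuse component, as in (c), it also separates linear from exponential extinction times. Some such assumption is needed in (c), because $Q$ could otherwise be disconnected.

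The substance is part (a) and its uniformity in $B$. When $B$ is very large, the network may contain supercritical pockets of every size. Eq. (2) says that their total contribution to the expected burden is negligible.

For a symmetric regular network with uniform mean activity, condition (1) holds for every law of $a_j\in[0,1]$ when $0\le\delta\le1$. This includes the coupling $\delta=1$ used in [1].

### 2.3 The fully resolved spectral threshold can be wrong by a fixed factor

**Corollary 2.** *Let $Q=0.9\,Q^{\rm ring}+0.1\,\mathbf 1\mathbf 1^\top/B$, where $Q^{\rm ring}$ has weight $1/2$ between neighbours on a cycle. Let each $\xi_j$ equal $1$ or $2$ with equal probability. Then Theorem 1 applies with $\bar\beta=2/3$. However, for every fixed $M$,*
$$
1/\rho(WA)\le5/9+o(1)\quad\text{in probability as }B\to\infty .
$$

*Proof.* Here $K=1$, $\omega_-=2/3$ and $\omega_+=4/3$, so (1) holds. For any fixed $L$, with probability tending to one, some $L$ consecutive blocks have $\xi_j=2$ throughout. Restricting $WA$ to these blocks gives $\rho(WA)\ge1.8\cos(\pi/(L+1))$. ∎

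For example, take $\beta=0.6$, a large $M$, and $B\to\infty$. The neuron-level mean-field equations are unstable, yet one seed produces an expected total burden close to $10$. The averaged network predicts this value correctly.

### 2.4 Strong hidden variation lowers the threshold

Averaging within large blocks does not always protect the mean-activity prediction. Let $B$ be even, and let $Q^{\rm pair}$ consist of $B/2$ disjoint copies of
$$
\begin{pmatrix}1-D&D\\D&1-D\end{pmatrix}.
$$

**Theorem 3.** *There are $D,p,\gamma,\eta\in(0,1)$ and $\delta>0$ with the following property. Let $Q=(1-\gamma)Q^{\rm pair}+\gamma\mathbf 1\mathbf 1^\top/B$, let the $a_j$ be independent Bernoulli$(p)$ variables, and let $\beta=(1-\eta)\bar\beta$. For every sufficiently large $M$ there is $\nu>0$ such that*
$$
\mathbb P(\tau\ge e^{\nu N})\ge1-e^{-\nu N}
$$
*for all sufficiently large even $B$.*

This network is symmetric and regular. The variance of each block's average activity is $O(1/M)$, whereas the shift $\eta$ does not depend on $M$. The shift comes from rare pairs in which a strongly hyperactive block is coupled to a mildly hyperactive one. The two blocks clear at different speeds and reinfect each other, which makes the pair's lifetime outweigh its rarity.

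### 2.5 The reduction is bounded

The last result needs neither blocks nor bounded activities.

**Theorem 4.** *Let $W$ be any nonnegative $N\times N$ matrix, and let the $\xi_j\ge0$ be independent with finite means. If*
$$
\sigma=\beta\max_i\sum_jW_{ij}\,\mathbb E\xi_j<1/e,
$$
*then*
$$
\mathbb E\tau\le\sum_i\mathbb E\int_0^\infty|X_t^i|\,dt\le\frac N{1-e\sigma}.
$$

When all neurons receive the same mean input, $\sigma=\beta\rho(W\,\mathbb EA)$. Independent variation can then lower the threshold from its mean-activity value by at most a factor $e$.

## 3 Discussion

### 3.1 Local instability need not produce widespread pathology

The leading eigenvalue detects the most favourable pocket in the network. Widespread disease requires more, because pockets must seed one another before they clear. Under condition (1), and for large blocks, they fail to do so below the mean-activity threshold. In this regime the averaged measurements determine the stochastic threshold, while the eigenvalue computed from every neuron may not.

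These results complement the variance correction of [1]. That correction describes patterns aligned with an internal network mode, which requires coordination between many neurons. For independent variation, our results show no leading-order effect when the variation is moderate, and a possible effect through rare events when it is strong.

### 3.2 Methodological considerations

Theorem 1 assumes uniform wiring between the neurons of any two blocks, and the permitted variation shrinks as $K$ grows. We do not claim that the constant in (1) is optimal, and we have not computed $M_0$. The examples in Corollary 2 and Theorem 3 take $B$ very large relative to $M$. The results therefore concern the model and do not give numerical estimates for the human brain.

### 3.3 Future directions

The exact boundary between the regimes of Theorems 1 and 3 remains open. So does the extension of Theorem 1 to sparse neuron-level wiring. Feedback from pathology to activity, studied in [17], is also outside our analysis.

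### 3.4 Conclusion

On networks of large blocks with comparable Perron entries, moderate independent variation leaves the stochastic threshold and subcritical burden at their mean-activity values. Strong variation can lower the threshold, but only by a bounded factor.

## 4 Methods

### 4.1 Paths and conventions

Put $\theta=\omega_+$. Constants $C$ and $\nu>0$ may change from line to line. Unless stated otherwise, they do not depend on $B$, $Q$ or $M$. The Perron vectors show that all row and column sums of $J^n$ are at most $K\rho(J)^n$.

We use the graphical construction [18]. Arrows $j\to i$ occur at rate $J_{bc}\omega_j/M$ for $i\in b$ and $j\in c$. Arrows from a neuron to itself have no effect and may be included. Clearance marks occur at rate one at each neuron. A *path* moves forward in time, may follow arrows, and avoids clearance marks. Following paths backward gives the dual process.

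We write $\mathsf P,\mathsf E$ for probability and expectation given the activities, and use two standard facts.

- **Harris inequality.** Under $\mathsf P$, events asserting the existence of paths are positively correlated, and so are their complements.
- **Path counting.** The expected number of ways to follow a given sequence of $n$ arrows within time $t$ is $t^n/n!$ times the product of their rates. Avoiding clearance marks for a duration $s$ contributes a factor $e^{-s}$.

### 4.2 Finite times and persistence

**Lemma 5.** *If $\beta\le\bar\beta$, $i\in b$ and $t\le t_0$, then*
$$
\sum_c\Big|\mathbb E|X_t^i\cap c|-\big[e^{t(J-I)}\big]_{cb}\Big|\le C(t_0)M^{-1/2}.
$$

*Proof.* Generate each infection attempt by choosing a target block and then a uniform neuron in it. Until some neuron is used twice, every infection reveals a fresh factor of mean one. The process then agrees with a branching process whose mean matrix is $e^{t(J-I)}$.

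In both processes, the number of attempts is dominated by a pure birth process of bounded rate. A repetition by time $t_0$ therefore has probability at most $C(t_0)/M$. The Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 6.** *Consider a reference process with independent source activities, in which each neuron's total incoming and outgoing rates are at most $C_0$. Suppose that*
$$
\frac1N\sum_i\mathbb E\int_0^T|X^i_t|\,dt\ge 8/\gamma_0 .
$$
*If every rate is increased by at least $\gamma_0/N$, then $\mathbb P(\tau\ge e^{\nu N})\ge1-e^{-\nu N}$ for $N\ge N_0$. Here $\nu$ and $N_0$ depend only on $C_0,T,\gamma_0$.*

*Proof.* Add spontaneous infections at a small rate $\iota$ per neuron to the reference process. Start it empty. By duality, neuron $i$ is infected at time $T$ with probability
$$
\mathbb E\Big[1-\exp\Big(-\iota\int_0^T|\hat X^i_t|\,dt\Big)\Big],
$$
where $\hat X^i$ is the dual process. The integral has a bounded second moment. For small $\iota$, the expected number infected is therefore at least $6\iota N/\gamma_0$.

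Changing one activity, or the state of one neuron, changes the expected final number by a bounded amount. Jumps occur at total rate $O(N)$. The martingale concentration inequalities [19] show that at least $4\iota N/\gamma_0$ neurons are infected, except with probability $e^{-\nu N}$.

By monotonicity, the same holds at each time $T+n$ from any initial state. Except with exponentially small probability, a quarter of these neurons receive no clearance mark in the next time unit. Now start with all neurons infected and take $\iota<\gamma_0e^{-T}/2$, which handles the interval $[0,T]$. After decreasing $\nu$, a union bound keeps at least $\iota N/\gamma_0$ neurons infected up to time $e^{\nu N}$.

While this many neurons are infected, the increased rates supply at least the spontaneous rate $\iota$. The process with increased rates therefore dominates the one just analysed. ∎

*Proof of Theorem 1(b, c).* At $\beta=\bar\beta$, every column sum of $e^{t(J-I)}$ is at least $1/K$. Lemma 5 and monotonicity in $\beta$ give (b). For (c), use the process at $\bar\beta$ as the reference in Lemma 6, with $\gamma_0=\eta\gamma\omega_-$ and $T=9K/\gamma_0$. ∎

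### 4.3 Clearing a set of hyperactive blocks

In Secs. 4.3, 4.4 and 4.6, assume $\beta\le(1-\eta)\bar\beta$. Let $x_b$ be the average of $\omega_j$ over block $b$, and put $e_b=x_b-1$. Call $b$ *hot* if $e_b>\eta/2$, and *normal* otherwise. A normal path visits only normal blocks. Define
$$
P_t=e^{t((1+\eta/2)J-I)} .
$$
Its row and column sums are at most $Ke^{-\eta t/2}$.

Count normal paths of duration $t$ from $j\in b$ to $i\in c$. Summing over an intermediate neuron replaces its factor $\omega$ by a block average, which is at most $1+\eta/2$. The expected count is thus at most $e^{-t}\mathbf 1_{i=j}+\theta(P_t)_{cb}/M$. Summing over either endpoint within its block gives at most
$$
2\theta(P_t)_{cb}. \tag{3}
$$

By (1), we can fix $\kappa$ with
$$
K\sqrt\theta<\kappa<2/(\omega_+-\omega_-)^2 .
$$
Hoeffding's inequality [19] states that $\mathbb P(e_b\ge s)\le\exp(-2Ms^2/(\omega_+-\omega_-)^2)$. Integrating this tail gives
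$$
\mathbb E\big[e^{\kappa Me_b^2}\mathbf 1_{b\text{ hot}}\big]\le Ce^{-\nu M}. \tag{4}
$$

**Lemma 7.** *Let $H$ be any set of hot blocks, and delete all other hot blocks. Let $F$ be the event that some path from time $0$ to time $T$ visits $H$. If $T$ exceeds a constant, then*
$$
\mathsf P(F^c)\ge\exp\Big(-\kappa M\sum_{b\in H}e_b^2\Big).
$$

*Proof.* Let $w_i(t)$ be the probability that $(i,t)$ is reached from time $0$ by a path visiting $H$. Let $\ell_i(t)$ be the probability that it is reached by a normal path. Define $\hat w_i,\hat\ell_i$ in the same way for the dual. By (3), $\ell_i(t)$ and $\hat\ell_i(t)$ are at most $Ce^{-\eta t/2}$.

*Forward estimate.* By the Harris inequality, for $i\in b$,
$$
\dot w_i\le-w_i+(1-w_i)\Big[\sum_c\frac{J_{bc}}M\sum_{j\in c}\omega_jw_j+C\mathbf 1_{b\in H}e^{-\eta t/2}\Big].
$$
This system is cooperative. Hence $w_i\le u_b$, where $u_b(0)=\mathbf 1_{b\in H}$ and
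$$
\dot u_b=-u_b+(1-u_b)\Big[\sum_cJ_{bc}x_cu_c+C\mathbf 1_{b\in H}e^{-\eta t/2}\Big].
$$
For $t\ge1$, each $u_b$ is bounded away from one. Also $\sum_bu_b(1)\le C|H|$. Using $h^\top J\le(1-\eta)h^\top$, we obtain
$$
\frac d{dt}\sum_bh_b\log\frac1{1-u_b}\le\sum_bh_b\Big[-\frac{u_b^2}{1-u_b}+\big((1-\eta)x_b-1\big)u_b\Big]+C|H|e^{-\eta t/2}.
$$
On the retained blocks, $(1-\eta)x_b-1\le-\eta/2+e_b\mathbf 1_{b\in H}$. Moreover,
$$
e_bu_b\le\tfrac12e_b^2+\tfrac12\frac{u_b^2}{1-u_b}.
$$
Integrating from $1$ to $T$ and using $1\le h_b\le K$ gives
$$
\int_1^T\frac1M\sum_i\Big[\frac{w_i^2}{1-w_i}+\eta w_i\Big]dt\le R:=KT\sum_{b\in H}e_b^2+C|H|. \tag{5}
$$

*Backward estimate.* For $j\in c$, the Harris inequality gives
$$
\dot{\hat w}_j\le-\hat w_j+(1-\hat w_j)\Big[\omega_j\sum_b\frac{J_{bc}}M\sum_{i\in b}\hat w_i+C\mathbf 1_{c\in H}e^{-\eta t/2}\Big].
$$
Put $\tilde x_c=\max(x_c,1)$, and give neuron $j\in c$ the weight $v_j=r_c/\tilde x_c\in[1/\theta,K]$. Since $x_c\le\tilde x_c$ and $Jr\le(1-\eta)r$,
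$$
\frac d{dt}\sum_jv_j\log\frac1{1-\hat w_j}\le\sum_c\sum_{j\in c}v_j\Big[-\frac{\hat w_j^2}{1-\hat w_j}+\big((1-\eta)\tilde x_c-1\big)\hat w_j\Big]+CM|H|e^{-\eta t/2}.
$$
The preceding argument now gives (5) for $\hat w$, with $\theta R$ in place of $R$.

*Joining the estimates.* Split a path counted by $F$ at time $t$. At least one of its two parts visits $H$. The past and future are independent, so the Harris inequality gives
$$
\mathsf P(F^c)\ge\prod_i(1-w_i\hat w_i)(1-w_i\hat\ell_i)(1-\ell_i\hat w_i),
$$
where hatted quantities are evaluated at $T-t$. For $w,\hat w\in[0,1)$ we have
$$
-\log(1-w\hat w)\le\frac w{\sqrt{1-w}}\,\frac{\hat w}{\sqrt{1-\hat w}} .
$$
Integrate over $t\in[\sqrt T,T-\sqrt T]$ and apply Cauchy–Schwarz to obtain
$$
-(T-2\sqrt T)\log\mathsf P(F^c)\le\big(\sqrt\theta+Ce^{-\eta\sqrt T/2}\big)MR .
$$
Finally, $|H|\le4\eta^{-2}\sum_{b\in H}e_b^2$ and $\kappa>K\sqrt\theta$. This proves the lemma for large $T$. ∎

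### 4.4 Replacing a time interval by independent relays

A *random relation* is a random set of directed edges from one finite set to another. Write $\mathcal G\preceq\mathcal G'$ if, for all subsets $U,U'$, the probability that $U$ is joined to $U'$ is no larger in $\mathcal G$ than in $\mathcal G'$. This type of comparison goes back to Kuulasmaa [14]. It has two useful properties.

- In a composition of independent relations, replacing one factor by a larger one increases every connection probability. This follows by conditioning on the other factors.
- If the edges are increasing events of independent variables, the relation is $\preceq$ the one with independent edges and the same marginals. This is the Harris inequality.

Let $\mathcal G_t$ join block $b$ to block $c$ when some path runs from $b$ at time $0$ to $c$ at time $t$. Take $t$ to be a constant multiple of $\log M$, with $t\ge12\eta^{-1}\log M$. Define
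$$
k=2\theta MP_t,\qquad g=2Me^{\theta tJ},\qquad \tilde g=2I+4\theta^2M\int_0^\infty P_sJ\,ds .
$$
Their row and column sums are at most $CMe^{-\eta t/2}$, $CMe^{\theta t}$ and $CM$, respectively.

An edge of *intensity* $y$ is present with probability $1-e^{-y}$. A *relay network* joins input blocks to output blocks through open relays, with all choices independent.

- Every block $c$ has an *ordinary relay*. It receives an edge from $b$ with intensity $4k_{cb}$, is open with probability $1/2$, and always sends an edge to $c$.
- Every hot block $b$ also has a *hot relay*. It receives an edge from $c$ with intensity $M^2g_{bc}$, is open with probability $1-q_b$, and sends an edge to $c$ with intensity $M^2g'_{cb}$.

**Lemma 8.** *For large $M$, $\mathcal G_t$ is $\preceq$ the relay network under either of the following choices:*

- *Type I: $g'=g$ and $q_b=e^{-\kappa Me_b^2-2}$.*
- *Type II: $g'=\tilde g$ and $q_b=0$.*

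Type I accounts accurately for clearance. Type II never closes a hot relay, but its output does not grow with $t$.

*Proof.* Fix sets of blocks $U,U'$, and put
$$
y_c=\sum_{b\in U}k_{cb},\qquad\alpha_b=\sum_{c\in U}g_{bc},\qquad\alpha_b'=\sum_{c\in U'}g'_{cb}.
$$
Let $s_b=\min(\alpha_b,1)$ and $s_b'=\min(\alpha'_b,1)$. Let $H$ be the set of hot blocks with $s_b=s_b'=1$.

For a hot block $b$, define an event $E_b$ as follows. In type I, some path from $U$ to $U'$ visits $b$. In type II, some such path has $b$ as its last hot block.

Split the path at a visit to $b$, using the last visit in type II. The expected count of initial parts is at most $\alpha_b/2$, and that of final parts is at most $\alpha_b'/2$. In type II, the latter bound follows from (3) and the exit rate, which is at most $\theta MJ_{cb}$ into block $c$. The term $2I$ in $\tilde g$ covers paths that end in $b$. The two parts use disjoint time intervals, so their counts multiply. Hence
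$$
\mathsf P(E_b)\le\tfrac12\min(\alpha_b,\alpha_b',\alpha_b\alpha_b').
$$
For hot $b\notin H$, this gives $\mathsf P(E_b^c)\ge e^{-s_bs_b'}$.

It remains to exclude normal paths and the paths assigned to $H$. By (3), a normal path from $U$ to $c$ exists with probability at most $y_c\le1/4$.

In type I, Lemma 7 excludes the paths that visit $H$ and no other hot block. Put $S_b=\kappa Me_b^2$ in this case.

In type II, $E_b$ fails if no arrow enters or leaves a neuron of $b$ and each of these neurons has a clearance mark. This has probability at least $e^{-S_b}$, where $S_b=CMt$.

In both cases $1\le S_b\le M^2-2$ for large $M$. The Harris inequality gives
$$
\mathsf P(U\not\to U')\ge\prod_{c\in U'}(1-y_c)\prod_{b\text{ hot}}e^{-S_bs_bs_b'}. \tag{6}
$$

We compare each factor with the corresponding relay. The ordinary relay of $c\in U'$ joins $U$ to $U'$ with probability $\frac12(1-e^{-4y_c})\ge y_c$.

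For a hot relay, drop the subscript $b$ and put $\phi(s)=1-e^{-(S+2)s}$. The relay joins $U$ to $U'$ with probability at least $\phi(1)\phi(s)\phi(s')$. The function $z\mapsto\log(1-e^{-e^z})$ is concave. It follows that $\phi(s)\phi(s')\ge\phi(1)\phi(ss')$, and that $(1-e^{-Sy})/\phi(y)$ increases with $y>0$. Since $\phi(1)^3\ge1-e^{-S}$, we conclude that
$$
\phi(1)\phi(s)\phi(s')\ge\phi(1)^2\phi(ss')\ge1-e^{-Sss'} .
$$
The relays are independent, so their probability of making no connection is at most the right side of (6). ∎

### 4.5 Tree bounds

Give a tree with edges directed away from its root the product of its edge weights. Suppose that the total outgoing weight at each vertex is at most $\sigma<1/e$. By Cayley's formula, trees with a given root and $n$ distinct vertices have total weight at most $n^{n-1}\sigma^{n-1}/n!$. Since $n^n/n!\le e^{n-1}$,
$$
\sum_{\mathcal T}|\mathcal T|\operatorname{weight}(\mathcal T)\le\frac1{1-e\sigma}. \tag{7}
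$$

The next proof delays a vertex's clearance until its descendants have cleared, as in [11]. It is related to the reversible growth process of [15].

*Proof of Theorem 4.* In the dual process started from $i$, an occupied neuron $l$ occupies $j$ at rate $\beta W_{lj}\xi_j$. Dominate it by a process of trees rooted at $i$. An absent vertex $j$ is attached to $l$ at this rate, and only leaves may clear. The root may clear only when it is alone.

Add a transition of rate one from the empty tree to $\{i\}$. The resulting chain is reversible for the weights
$$
\prod_{(l,j)\in\mathcal T}\beta W_{lj}\xi_j ,
$$
with weight one for the empty tree. The expected time spent in $\mathcal T$ during one excursion therefore equals its weight.

Each $\xi_j$ appears at most once in this product. Averaging replaces it by its mean, and (7) bounds the expected total size of the dual by $1/(1-e\sigma)$. Sum over $i$ and use duality. Finally, $\tau$ is at most the total infected time from the fully infected state, which is at most the sum over single seeds. ∎

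We also need a version in which infection can cross many edges between two opportunities for clearance. Let $\mathcal V$ be a finite set, and define a process $Y_n\subseteq\mathcal V$ with $Y_0=\{o\}$. At each step, open every directed edge $(v,w)$ independently with probability $p_{vw}$. Add all vertices reachable from the current set. Then delete each vertex $v$ independently with probability $d_v\in(0,1]$.

**Lemma 9.** *With $z_v=2/d_v$, and with the sum taken over trees rooted at $o$,*
$$
\sum_{n\ge1}\mathsf E|Y_n\setminus\{o\}|\le\sum_{\mathcal T}(|\mathcal T|-1)\prod_{(v,w)\in\mathcal T}p_{vw}\prod_{v\in\mathcal T}z_v .
$$

*Proof.* We use a joint measure on vertices and edges, in the spirit of [16]. Given an edge configuration $\mathcal E$, call a set $Y$ *admissible* if it is empty, or if it contains $o$ and all its vertices are reachable from $o$ inside $Y$. Define
$$
\mu(Y,\mathcal E)=\mathsf P(\mathcal E)\,\mathbf 1_{Y\text{ admissible}}\prod_{v\in Y}z_v .
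$$
Form a Markov chain by sampling $\mathcal E$ given $Y$, and then $Y'$ given $\mathcal E$. It is reversible for the marginal $\mu(Y)$, and $\mu(\emptyset)=1$. Every state can move to $\emptyset$. The expected number of visits to $Y\neq\emptyset$ during an excursion from $\emptyset$ is therefore $\mu(Y)$.

Given $Y$, the conditioning involves only edges inside $Y$. Hence the set $\Gamma$ reachable from $o$ in $\mathcal E$ has the law of the set reachable from $Y\cup\{o\}$ through independent edges. We claim that
$$
\mathsf P(Y'\cap U=\emptyset\mid\mathcal E)\le\prod_{v\in U\cap\Gamma}d_v . \tag{8}
$$

It suffices to consider nonempty $U\subseteq\Gamma$. Let $Z(U)$ be the total weight $\prod z_v$ of admissible sets avoiding $U$. Choose $v\in U$ closest to $o$, and fix a shortest open path to it. This path avoids $U\setminus\{v\}$.

To an admissible set avoiding $U$, add the part of this path after its last vertex in the set. If the set is empty, add the whole path. The result is admissible and avoids $U\setminus\{v\}$. Among sets to which exactly $l$ vertices are added, this map is injective and multiplies the weight by at least $z_v2^{l-1}$. Therefore
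$$
Z(U)\le\sum_{l\ge1}\frac{2^{1-l}}{z_v}\,Z(U\setminus\{v\})=d_vZ(U\setminus\{v\}).
$$
Induction proves (8).

Thus one step of the reversible chain from $Y$ meets any given set at least as often as one step of the original process from $Y\cup\{o\}$. In the original process, the event $w\in Y_n$ says that $Y_0$ meets a random set, namely the set of ancestors of $w$. By induction on $n$, the probability $\mathsf P(w\in Y_n)$ is at most the probability that the excursion contains $w$ at step $n$.

Summing over $n$ and $w\ne o$ gives the upper bound $\sum_{Y\ne\emptyset}(|Y|-1)\mu(Y)$. A nonempty admissible set contains an open spanning tree rooted at $o$. A union bound completes the proof. ∎

### 4.6 Proof of Theorem 1(a)

Set
$$
T_1=\frac{12}\eta\log M,\qquad T_2=\Big(1+\frac{2\theta}\eta\Big)T_1,\qquad T_0=C_0\log M ,
$$
where the large constant $C_0$ will be chosen last. Divide time into one interval of length $T_0$, followed by alternating intervals of lengths $T_1$ and $T_2$.

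Let $o$ be the block of the seed. The infected blocks at the end of each interval are among those reached from $o$ by composing the independent relations $\mathcal G_t$. By Lemma 8, we may replace these relations by relay networks. We use type I for length $T_1$ and type II for lengths $T_0$ and $T_2$.

Let $\mathcal V_0,\mathcal V_1,\mathcal V_2$ be the relays for the three lengths. Let $Z_n\subseteq\mathcal V_1$ be the open relays reached in the $n$th interval of length $T_1$.

A relay in $\mathcal V_1$ sends edges to at most $M^C$ blocks on average. One infected block produces an expected burden of at most $M^C$ during the next $T_1+T_2$ time units. Consequently,
$$
\mathsf E\int_{T_0+T_1}^\infty|X_t^i|\,dt\le M^{C_1}\sum_{n\ge1}\mathsf E|Z_n|, \tag{9}
$$
where $C_1$ does not depend on $C_0$.

**Reduction to Lemma 9.** Successive layers of relays communicate through a layer of blocks. By the second property in Sec. 4.4, we may replace these two-step connections by independent direct edges with the same probabilities $p_{vw}$. These numbers do not depend on the activities. The activities determine only which hot relays exist and how often they close.

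Take $\mathcal V=\{o\}\cup\mathcal V_0\cup\mathcal V_1\cup\mathcal V_2$, with edges
$$
o\to\mathcal V_0\to\mathcal V_1,\qquad\mathcal V_1\to\mathcal V_2\to\mathcal V_1 .
$$
For $v\in\mathcal V_1$, let $d_v$ be the probability that the relay is closed. For all other vertices, let $d_v=1$. The process of Lemma 9 can then be coupled so that $Z_n\subseteq Y_n\setminus\{o\}$.

**Averaging over activities.** Extend the tree sum to all potential hot relays, inserting an indicator that their blocks are hot. An ordinary relay has $z_v\le4$. A block contributes at most three hot relays to a tree, and their joint factor is at most
$$
8e^{\kappa Me_b^2+2}\mathbf 1_{b\text{ hot}} .
$$
Blocks are independent. By (4), after averaging we may give each hot relay the weight $e^{-\nu M}$, for a smaller $\nu$.

Multiply each $p_{vw}$ by the resulting weight of its target $w$. We now bound the total outgoing weight at each vertex.

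- Edges to hot relays have total weight at most $M^Ce^{-\nu M}$.
- From $\mathcal V_0$ or $\mathcal V_2$, a relay reaches at most $CM^3$ blocks on average. Its edges to ordinary relays have total weight at most $CM^4e^{-\eta T_1/2}=CM^{-2}$.
- From $\mathcal V_1$, a relay reaches at most $CM^3e^{\theta T_1}$ blocks on average. Its edges to ordinary relays have total weight at most $CM^4e^{\theta T_1-\eta T_2/2}=CM^{-2}$.
- From $o$, edges to ordinary relays have total weight at most $CMe^{-\eta T_0/2}$.

For large $M$, every total is at most $\sigma=1/M$. Choosing $C_0$ large makes the total at $o$ at most $\sigma_0=M^{-C_1-1}$.

A tree with a marked vertex other than $o$ splits into three pieces: an edge from $o$, the subtree below that edge containing the mark, and a remaining tree rooted at $o$. Lemma 9 and (7) give
$$
\sum_n\mathbb E|Z_n|\le\frac{2\sigma_0}{(1-e\sigma)^2}.
$$
The average of (9) is therefore at most $C/M$.

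**Earlier times.** For $t\le T_0+T_1$, normal paths contribute at most $Ce^{-\eta t/2}$ to $\mathbb E|X_t^i|$, by (3). A given sequence of $n$ jumps meets a hot block with probability at most $C(n+1)e^{-\nu M}$. Bounding every $\omega_j$ by $\theta$, all other paths contribute at most $M^Ce^{-\nu M}$. Hence, for fixed $t_0$,
$$
\mathbb E\int_{t_0}^\infty|X_t^i|\,dt\le Ce^{-\eta t_0/2}+o(1)\qquad(M\to\infty),
$$
uniformly in $B$ and $Q$.

Choose $t_0$ large, apply Lemma 5 on $[0,t_0]$, and use $\int_0^\infty e^{t(J-I)}dt=(I-J)^{-1}$. This proves (2). The columns of $(I-J)^{-1}$ sum to at most $K/\eta$, so summing over seeds gives the bound on $\mathbb E\tau$. ∎

### 4.7 Proof of Theorem 3

Consider one pair of blocks. Discard the diffuse connections and all neurons with $a_j=0$. Put $n=pM$ and
$$
\lambda=(1-\eta)(1-\gamma)\frac{p(1+\delta)}{1+p\delta}.
$$
We will choose $D$ small and then $p$ small. Afterwards we choose $\delta$ large and $\eta,\gamma$ small, so that $1-D^2\le\lambda<1$.

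**A rare pair.** Set $e_1=1$, $e_2=1/20$ and $k_b=1+e_b$. Condition on block $b$ containing $\lceil k_bn\rceil$ active neurons, for $b=1,2$. By Stirling's formula, this event has probability
$$
\exp\big(-n[I_*+O(p)+o(1)]\big),\qquad I_*=\sum_{b=1}^2(k_b\log k_b-k_b+1). \tag{10}
$$

Let $nu_b$ be the number infected in block $b$, and let $b'$ denote the other block. Up to rounding, infections in $b$ occur at rate
$$
n\lambda(k_b-u_b)\big[u_b+D(u_{b'}-u_b)\big],
$$
and clearances occur at rate $nu_b$. Suppress infections that would take $u_b$ above $e_b$. This can only shorten the lifetime. Write $w_b=e_b-u_b$, $|u|=u_1+u_2$ and $|w|=w_1+w_2$.

**A supermartingale.** Since $0.9\cdot2\log2>1.2$, there is a smooth function $\varphi$ on $[0,1]$, vanishing near $1$, with
$$
0\le\varphi(s)\le\frac{0.9}{\max(s,1-s)},\qquad\int_0^1\varphi(s)\,ds\ge1.2 .
$$
Extend it by zero for $s>1$, and define
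$$
V(u)=-\sum_b\int_0^{u_b}\log(k_b-s)\,ds+D\Big[1.1|u|-e_1\int_0^{u_2/e_2}\varphi(s)\,ds\Big].
$$
For large $n$, every suppressed infection would have increased $V$. The generator $\mathcal L$ of the capped process therefore satisfies
$$
\mathcal Le^{nV}\le e^{nV}\big(n\Psi+O(|u|)\big),
$$
where
$$
\Psi=\sum_b\Big\{\lambda(k_b-u_b)\big[u_b+D(u_{b'}-u_b)\big](e^{\partial_bV}-1)+u_b(e^{-\partial_bV}-1)\Big\}.
$$

At $D=0$ and $\lambda=1$, each summand vanishes, and its derivative with respect to $\partial_bV$ is $-u_bw_b$. Expanding in $D$ gives
$$
\Psi=D\Big[-0.1(u_1w_1+u_2w_2)+\frac{e_1}{e_2}\varphi(u_2/e_2)\,u_2w_2-u_1w_2-u_2w_1\Big]+O(D^2|u|).
$$
The bound on $\varphi$ and the identity $u_1+w_1=e_1$ imply
$$
\frac{e_1}{e_2}\varphi(u_2/e_2)\,u_2w_2\le0.9\,e_1\min(u_2,w_2)\le0.9(u_1w_2+u_2w_1).
$$
Thus $\Psi\le-0.1D|u||w|+CD^2|u|$, with an absolute constant $C$. Outside a corner $\mathcal N=\{|w|\le C_2D\}$, we have $\Psi\le-D^2|u|$.

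For large $n$, the process $e^{nV}$ stopped on entering $\mathcal N$ is therefore a supermartingale. Since $V(0)=0$, the probability of extinction before reaching $\mathcal N$ from $u$ is at most $e^{nV(u)}$.

**The lifetime.** We have $V(e_1,e_2)\le-I_*-0.045D$, and $\nabla V=O(D)$ near $\mathcal N$. For small $D$ and large $n$, every state in or adjacent to $\mathcal N$ thus satisfies
$$
V\le-I_*-0.04D .
$$
From one infected neuron in block 1, $e^{nV}=\frac12e^{1.1D}+o(1)\le2/3$. The process therefore reaches $\mathcal N$ with probability at least $1/3$.

Each subsequent exit from $\mathcal N$ leads to extinction before return with probability at most $e^{-n(I_*+0.04D)}$. Each visit lasts at least $\nu/n$ on average. The expected lifetime is therefore at least
$$
\frac\nu n\,e^{n(I_*+0.04D)}.
$$

Multiply this by (10), and note that the active neurons of block 1 form at least a fraction $p$ of the pair. For $p$ small and $M$ large, the expected burden from a uniformly chosen seed is at least $e^{0.03Dn}$.

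The diffuse connections add a rate of at least $\gamma_0/N$ between any two neurons, where $\gamma_0=(1-\eta)\gamma/(1+p\delta)$. For large $M$, the burden just found exceeds $8/\gamma_0$. It already does so by some finite time $T$, which depends on $M$ but not on $B$. Lemma 6, with the disjoint pairs as the reference process, proves the theorem. ∎
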